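\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dg}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{Characterizing Noise-Invariant Non-kernel Divergences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density power divergence (DPD) and the logarithmic density power divergence (LDPD) owe much of their place in robust inference to the fact that they can be minimized without smoothing the data. Existing characterizations of such divergences start from a formula containing a few integrals and determine the functions which may appear in it. We give a characterization which assumes no formula, and no continuity or measurability. Consider a divergence which is invariant under rearrangements, which allows two models to be compared without smoothing, and whose comparisons do not change when an independent, correctly modelled noise variable is recorded with the data. We prove that it ranks models according to a unique mixture of LDPDs plus a non-negative, possibly infinite, penalty depending only on the ratios $\int gf^\alpha/\int f^{1+\alpha}$. Every such mixture and penalty can occur. If the comparisons also survive a misspecified model for the extra variable, the penalty can only charge for mass outside the support of the model. In particular, up to this term, the additive non-kernel divergences are exactly the positive multiples of mixtures of LDPDs. Among Bregman divergences which are finite on overlapping densities, noise invariance leaves essentially only the known family joining the DPD to the LDPD.
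\end{abstract}

\section{Introduction}\label{sec1}

To fit a continuous model $f$ by minimizing a divergence $D(g,f)$, one generally needs a nonparametric estimate of the true density $g$. The divergences which avoid this step are called non-kernel \cite{JB} or decomposable \cite{BTV}. The best known robust examples are the DPD of \cite{BHHJ} and the LDPD of \cite{JHHB}, also called the $\gamma$-divergence \cite{FE}. The second arises from the first by taking the logarithm of each of its three integrals. One would like to know what else there is, and why powers and logarithms should be the ingredients.

Ray, Pal, Kar and Basu \cite{RPKB1} showed that taking termwise logarithms of a Bregman divergence gives a divergence only when the generator is a power, up to affine terms. In \cite{RPKB2} they kept the power and found all functions which can replace the logarithm. The single-integral non-kernel divergences were determined in \cite{JB}. Among cross entropies of the form $\psi(\int gU(f),\int V(f))$, the LDPD was singled out by its behaviour under contamination in \cite{FE}. Kanamori and Fujisawa \cite{KF} proved, for the same form with smooth $\psi$, $U$ and $V$, that affine invariance leads to their H\"older divergences. Relations between these classes, and further extensions, are given in \cite{K1}, \cite{K2}. Each of these results begins with a formula, and so does not limit what a different formula might produce.

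In this paper we replace the formula by two statistical requirements on a rearrangement invariant divergence. The first is that a sample can tell which of two models is closer to $g$, with no smoothness assumed of $g$. The second, which we call noise invariance, is that the answer does not change when an independent variable of known distribution is appended to the data and to both models. The DPD, the LDPD and the H\"older divergences satisfy both. Our main result, Proposition~\ref{main}, shows that every divergence satisfying them ranks models according to
\[
\int \mathrm{LDPD}_\alpha(g,f)\,m(d\alpha)+\Psi\left(\alpha\mapsto\frac{\int gf^\alpha}{\int f^{1+\alpha}}\right),
\]
for a unique probability measure $m$ and a unique penalty $\Psi\geq0$. The link between the DPD and the LDPD is thus an instance of a general fact. Every divergence in the class has a logarithmic form, obtained by deleting its penalty, and this form is always a mixture of LDPDs. Proposition~\ref{product} shows that the logarithmic forms are essentially the only non-kernel divergences which analyse independent experiments separately. Proposition~\ref{bregman} returns to the Bregman class.

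Our invariance requirement is stronger than the affine invariance of \cite{KF}, and \cite{RPKB1} has none. The gain is that the divergence itself may be arbitrary. Independence requirements on inference go back to \cite{SJ}; see \cite{TLV} for a recent treatment through preorders. Additive divergences obeying the data processing inequality are mixtures of R\'enyi divergences \cite{MPST1}, and the tensorizable Csisz\'ar divergences are classified in \cite{CCY}. Model comparison by Csisz\'ar divergences without estimating $g$ is studied in \cite{GSS}. These results do not cover the DPD or the LDPD, which violate the data processing inequality. The one substantial outside result that we use is the representation of monotone additive statistics by Mu, Pomatto, Strack and Tamuz \cite{MPST2}.

\section{Non-kernel Divergence}\label{sec2}

\subsection{The LDPD and Its Mixtures}

Fix an interval $I=(a,b)$ of tuning parameters, where $-1\leq a\leq0<b\leq\infty$. Let $\mathcal L$ be the set of Lebesgue probability densities $f$, on any of the spaces $\R^d$, such that $\int f^{1+\alpha}<\infty$ for all $\alpha\in I$. A pair $g,f\in\mathcal L$ on the same space is \textit{admissible} if
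\[
0<\int_{g>0}gf^\alpha<\infty\quad\text{for all }\alpha\in I,
\]
where $0^\alpha=\infty$ for $\alpha<0$. When $a=0$ this only says that $g$ and $f$ overlap, which is the natural setting for robust inference. Taking $a<0$ gives a smaller domain, on which the Kullback-Leibler divergence is finite.

Two $k$-tuples of densities are \textit{equimeasurable} if they map Lebesgue measure to the same measure on $[0,\infty)^k\setminus\{0\}$. Throughout, a \textit{divergence} is a real-valued function $D$ of admissible pairs such that
\begin{itemize}
\item[(i)] $D(g,f)\geq0$, with equality if and only if $g=f$ a.e.;
\item[(ii)] $D$ takes equal values on equimeasurable pairs.
\end{itemize}
Condition (ii) is rearrangement invariance. It holds for every function of any collection of integrals $\int\phi(g,f)$ with $\phi(0,0)=0$. We assume no regularity of $D$.

The LDPD with parameter $\alpha\in I$ is
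\begin{align}\label{ldpd}
D_\alpha(g,f)=\log\int f^{1+\alpha}-\left(1+\frac1\alpha\right)\log\int gf^\alpha+\frac1\alpha\log\int g^{1+\alpha},
\end{align}
with $D_0(g,f)=\int g\log(g/f)$. H\"older's inequality gives (i) for either sign of $\alpha$. When $a<0$, a \textit{mixing measure} is a probability measure $m$ with compact support in $I$. When $a=0$, it is a probability measure $m$ concentrated on $(0,b']$ for some $b'<b$, with $\int\alpha^{-1}m(d\alpha)<\infty$. Since $\alpha D_\alpha(g,f)$ is bounded on $(0,b']$, in both cases
\[
D_m(g,f):=\int D_\alpha(g,f)\,m(d\alpha)
\]
is finite, and hence a divergence. It is also \textit{additive}: $D_m(g\otimes h,f\otimes k)=D_m(g,f)+D_m(h,k)$, where $\otimes$ denotes the product density.

It will be convenient to describe a pair by random variables. Let $\cY$ be the set of real random variables $V$, or of their laws, with $Ee^{-\alpha V}<\infty$ for all $\alpha\in I$. It is closed under finite minima and independent sums. For a law $P$ on $(-\infty,\infty]$ write $\hat P(\alpha)=\int e^{-\alpha y}P(dy)$. Given an admissible pair, let $X\sim g$ and put
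\[
Z=-\log g(X),\qquad Y=-\log f(X).
\]
Let $P$ be the law of $Y$, and let $Q$ be the law which $Y$ would have under $X\sim f$. Then $\hat P(\alpha)=\int gf^\alpha$ and $\hat Q(\alpha)=\int f^{1+\alpha}$. We call $\bx=(P,Q)$ the \textit{profile} of the pair. We have
\begin{align}\label{R}
Z,Q\in\cY,\qquad 0<Ee^{-\alpha Y}<\infty\ \ (\alpha\in I),\qquad E[e^Z;Y\in A]\leq\int_Ae^y\,Q(dy)
\end{align}
for all Borel sets $A\subset\R$. Indeed, the two sides of the last inequality are the volumes of $\{g>0,-\log f\in A\}$ and $\{-\log f\in A\}$. Note that (\ref{R}) is preserved when $Z$ is replaced by a smaller member of $\cY$.

\begin{lemma}\label{real}
(a) The law of $(Z,Y)$, together with $Q$, determines $D(g,f)$.

(b) Let $(Z,Y_1,\dots,Y_k)$ be a random vector such that each $(Z,Y_i,Q_i)$ satisfies (\ref{R}). Then this vector and the laws $Q_i$ arise from admissible pairs $(g,f_1),\dots,(g,f_k)$ on $\R^2$.

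(c) A pair of laws $(P,Q)$ is a profile if and only if $Q\in\cY$, $0<\hat P<\infty$ on $I$, the restriction of $P$ to $\R$ has a density $\rho$ with respect to $Q$, and
\[
J_\alpha:=\int e^{-\alpha y}\rho(y)^{1+\alpha}\,Q(dy)<\infty\quad\text{for }0<\alpha<b.
\]
In that case, for every real $t$, (\ref{R}) holds with $Y\sim P$ and $Z=Z_t$, where $Z_t=Y-\log\rho(Y)$ if $Y<\infty$ and $Z_t=t$ otherwise.
\end{lemma}

\begin{proof}
(a) The image of Lebesgue measure on $\{g>0\}$ under $(g,f)$ is $E[e^Z;(e^{-Z},e^{-Y})\in\cdot\,]$. Its image on $\{g=0,f>0\}$ is determined by the difference of the two sides of the last inequality in (\ref{R}).

(b) Represent the vector as a function of a uniform variable $\omega\in(0,1)$. On the set $\{(\omega,v):0<\omega<1,\ 0<v<e^{Z(\omega)}\}$ put $g=e^{-Z(\omega)}$ and $f_i=e^{-Y_i(\omega)}$. By (\ref{R}), the measure $Q_i(dy)-e^{-y}E[e^Z;Y_i\in dy]$ on $\R$ is non-negative. If its mass is $\tau_i$, it is the image of Lebesgue measure on $(1,1+\tau_i)$ under some function $y_i$. Put $f_i=e^{-y_i(\omega)}$ on $\{1<\omega<1+\tau_i,\ 0<v<e^{y_i(\omega)}\}$. Set each function equal to zero elsewhere. Under $g$ the first coordinate is uniform on $(0,1)$, and under $f_i$ the law of $-\log f_i$ is $Q_i$.

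(c) For a profile, $\rho(-\log f)$ is the conditional expectation of $g/f$ given the value of $f$, under the density $f$. Jensen's inequality gives $J_\alpha\leq\int g^{1+\alpha}$ for $\alpha>0$. Conversely,
\[
E[e^{Z_t};Y\in A]=\int_{A\cap\{\rho>0\}}e^y\,Q(dy),\qquad Ee^{-\alpha Z_t}=J_\alpha+e^{-\alpha t}P\{\infty\}.
\]
For $\alpha<0$, H\"older's inequality gives $J_\alpha\leq\hat P(\alpha)^{1+\alpha}\hat Q(\alpha)^{-\alpha}$. Hence (\ref{R}) holds, and (b) applies.
\end{proof}

\subsection{Conditions for $D$ Being Non-kernel}

The \textit{verdict} of $D$ on a triple $(g,f_1,f_2)$, with both pairs $(g,f_i)$ admissible, is the truth or falsity of $D(g,f_1)\leq D(g,f_2)$. The verdicts determine the minimum divergence functional in every model. For fixed $f_1,f_2$, let $[g]$ be the set of $\tilde g$ such that $(\tilde g,f_1,f_2)$ is equimeasurable with $(g,f_1,f_2)$. All members of $[g]$, however rough, lead to the same verdict.

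We call $D$ \textit{non-kernel} if the following holds for all $f_1,f_2$. Whenever $g$ and $g'$ lead to different verdicts, some test based on a finite i.i.d.\ sample distinguishes $[g]$ from $[g']$, with error probability at most $1/3$ under each member of either class. The test and the sample size may depend on all four densities, and no plug-in formula is required. The next result shows that this weak requirement already has a strong consequence. It also shows that the definition covers every divergence of the form $S(g,f)-S(g,g)$, where $S$ is a function of integrals $\int gU_j(f)$ and $\int V_j(f)$.

\begin{proposition}\label{nonkernel}
A divergence is non-kernel if and only if its verdict on $(g,f_1,f_2)$ depends only on the profiles of $(g,f_1)$ and $(g,f_2)$.
\end{proposition}

\begin{proof}
Suppose that verdicts depend only on profiles, and that $g,g'$ lead to different verdicts. Then some event $\{f_i(X)\in A\}$ has different probabilities under $g$ and $g'$. Its probability is constant on each of $[g]$ and $[g']$, so its sample frequency provides the test.

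Conversely, let $D$ be non-kernel and fix $Q_1,Q_2$. By Lemma~\ref{real}, each vector $(Z,Y_1,Y_2)$ satisfying (\ref{R}) for $i=1,2$ has a verdict, which depends only on the laws of $(Z,Y_1)$ and $(Z,Y_2)$. We first show, by Le Cam's method of mixtures \cite{LC}, that the verdict is unchanged when $Z$ is lowered to any $Z^*\leq Z$ in $\cY$.

Construct $g,f_1,f_2$ as in Lemma~\ref{real}(b), representing $Z^*$ also as a function of $\omega$. Thus $Z^*=\zeta(X)$ for a function $\zeta$ with $ge^\zeta\leq1$. Let $u$ be the uniform density on $(0,1)$, and put
\[
g^*(x,w)=e^{-\zeta(x)}\,1\{0<w<g(x)e^{\zeta(x)}\}.
\]
Against the models $f_1\otimes u$ and $f_2\otimes u$, the density $g^*$ gives the vector $(Z^*,Y_1,Y_2)$, and $g\otimes u$ gives $(Z,Y_1,Y_2)$. Divide $(0,1)$ into $M$ equal intervals, and take independent uniform variables $U_1,\dots,U_M$. For $w$ in the $j$th interval put
\[
g_U(x,w)=g^*\big(x,(Mw+U_j)\bmod1\big).
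\]
Every $g_U$ lies in $[g^*]$. If $w_1,\dots,w_n$ are in distinct intervals, then $E\prod_ig_U(x_i,w_i)=\prod_ig(x_i)$. This event has probability at least $1-n^2/M$ for a sample of size $n$ from $g\otimes u$. The law of that sample is therefore within total variation distance $n^2/M$ of a mixture of sample laws from $[g^*]$. As $M$ is arbitrary, no test distinguishes the two classes, and the verdicts agree.

Now let $(\tilde Z,\tilde Y_1,\tilde Y_2)$ be an independent copy of $(Z,Y_1,Y_2)$, and lower $Z$ to $Z^*=\min(Z,\tilde Z)$. By symmetry, $(Z^*,Y_2)$ and $(Z^*,\tilde Y_2)$ have the same law. Hence $(Z^*,Y_1,\tilde Y_2)$ has the original verdict, and its last two coordinates are independent. Given two vectors with the same laws of $Y_1$ and of $Y_2$, we may therefore assume that they have the same joint law of $(Y_1,Y_2)$. Couple them so that these coordinates coincide, and lower both first coordinates to their minimum. The two vectors are now equal, so their verdicts agree.
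\end{proof}

From now on $D$ is non-kernel. For profiles $\bx,\by$, write $\bx\preceq\by$ if $D(g,f_1)\leq D(g,f_2)$ whenever $(g,f_1)$ and $(g,f_2)$ have these profiles. Any finite set of profiles can be realized with a common $g$, by taking the minimum of the corresponding variables $Z$ in Lemma~\ref{real}(b). Hence $\preceq$ is a total preorder. We write $\prec$ and $\sim$ for its strict part and its equivalence.

Taking products of densities convolves both components of the profiles; we denote this operation by $\bx+\by$. For $V\in\cY$, let $\dg V$ be the \textit{diagonal} profile, both of whose components are the law of $V$. For a constant $t$, $\dg t$ is the profile of a uniform density on a set of volume $e^t$, paired with itself. Say that $Z$ \textit{carries} $(P,Q)$ if it can be coupled with $Y\sim P$ so that (\ref{R}) holds. Clearly $V$ carries $\dg V$. If $Z$ carries $\bx$, then so does every stochastically smaller member of $\cY$, and $Z$ carries $\bx+\dg t$ for all $t\geq0$.

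\begin{lemma}\label{order}
(a) If $Z$ carries $\bx$, then $\dg Z\preceq\bx$, strictly unless $\bx=\dg Z$. In particular, $\dg V$ is strictly increasing in $V$ for the stochastic order $\leq_{st}$.

(b) There are no profiles $\bx_s,\by_s$, $0<s<1$, all carried by one $Z$, such that $\bx_s\prec\by_s\preceq\bx_{s'}$ whenever $s<s'$.
\end{lemma}

\begin{proof}
Part (a) restates $D(g,g)<D(g,f)$ for $f\neq g$. Part (b) is the classical argument against real representations of lexicographic orders. For each profile $\bx$ in the family choose a coupling with $Z$, and let $d(\bx)$ be the resulting value of $D$. Two such couplings can be joined along $Z$, so Lemma~\ref{real} shows that $\bx\preceq\by$ if and only if $d(\bx)\leq d(\by)$. The intervals $(d(\bx_s),d(\by_s))$ would be non-empty, disjoint and uncountable in number, which is impossible.
\end{proof}

\subsection{Conditions for $D$ Being Noise-Invariant}

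We call $D$ \textit{noise-invariant} if the triples $(g,f_1,f_2)$ and $(g\otimes k,f_1\otimes k,f_2\otimes k)$ have the same verdict for every $k\in\mathcal L$. Equivalently, adding a diagonal profile preserves $\preceq$ and $\prec$. The DPD has this property, because appending $k$ multiplies it by $\int k^{1+\alpha}$. Define the \textit{calibration curve} of a pair by
\[
r_{g,f}(\alpha)=\frac{\int gf^\alpha}{\int f^{1+\alpha}}=\frac{\hat P(\alpha)}{\hat Q(\alpha)},\qquad\alpha\in I.
\]
It is identically $1$ exactly when $f(X)$ has the distribution which the model predicts for it. We can now state the main result.

\begin{proposition}\label{main}
Let $D$ be a noise-invariant non-kernel divergence. There are a unique mixing measure $m$ and a unique function $\Psi$ from calibration curves to $[0,\infty]$, with $\Psi(1)=0$, such that
\begin{align}\label{Delta}
\Delta(g,f):=D_m(g,f)+\Psi(r_{g,f})
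\end{align}
satisfies
\[
D(g,f_1)\leq D(g,f_2)\iff\Delta(g,f_1)\leq\Delta(g,f_2)
\]
whenever at least one of $\Delta(g,f_1)$, $\Delta(g,f_2)$ is finite. Conversely, for every such $m$ and $\Psi$, $\arctan\Delta$ is a noise-invariant non-kernel divergence.
\end{proposition}

Thus $D(g,\cdot)$ and $\Delta(g,\cdot)$ have the same minimizers in every model on which the latter is not identically infinite. For the proof, put
\[
H_\alpha(V)=-\frac1\alpha\log Ee^{-\alpha V},
\]
with $H_0(V)=EV$, $H_\infty(V)=\operatorname{ess\,inf}V$ and $H_{-\infty}(V)=\operatorname{ess\,sup}V$. This is non-increasing in $\alpha$, and $H_\alpha(Z)$ is the R\'enyi entropy of $g$ of order $1+\alpha$. We use the following result.

\begin{theorem}[{\cite[Theorem 1]{MPST2}}]\label{mpst}
Let $H$ be a real function of the law of a bounded random variable. Suppose that $H$ is non-decreasing for $\leq_{st}$, is additive over independent sums, and satisfies $H(t)=t$ for constants. Then there is a unique Borel probability measure $m$ on $[-\infty,\infty]$ such that $H(V)=\int H_\alpha(V)\,m(d\alpha)$ for all bounded $V$.
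\end{theorem}

Theorem 2 of \cite{MPST2} extends this to variables with all exponential moments. Steps 2--4 below give the analogous extension to $\cY$, in a situation where $H$ is not known in advance to be finite.

\begin{proof}[Proof of Proposition~\ref{main}]
\textit{Step 1: a numerical scale.} We measure each profile against the uniform densities, by putting
\[
L(\bx)=\sup\{t\in\R:\dg t\preceq\bx\}\in[-\infty,\infty].
\]
Then $L$ is non-decreasing and $L(\dg t)=t$. Also $\dg t\prec\bx$ for $t<L(\bx)$, and $\bx\prec\dg t$ for $t>L(\bx)$. We claim that
\begin{align}\label{equiv}
\bx\sim\dg{L(\bx)}\quad\text{whenever }L(\bx)\text{ is finite}.
\end{align}
Put $\ell=L(\bx)$ and let $0<s<s'<1$. If $\dg\ell\prec\bx$, noise invariance gives $\dg{\ell+s}\prec\bx+\dg s\prec\dg{\ell+s'}$. If $\bx\prec\dg\ell$, it gives $\bx+\dg s\prec\dg{\ell+s}\prec\bx+\dg{s'}$. When $Z$ carries $\bx$, all these profiles are carried by $\min(Z,\ell)$. So both cases contradict Lemma~\ref{order}(b).

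Let $\bz$ be any profile whose addition preserves the order, for instance a diagonal one. If $s<L(\bx)$ and $t<L(\bz)$, then $\dg{s+t}\preceq\dg s+\bz\preceq\bx+\bz$. The reverse relations hold if $s>L(\bx)$ and $t>L(\bz)$. Hence
\begin{align}\label{add}
L(\bx+\bz)=L(\bx)+L(\bz),
\end{align}
unless the right side is $\infty-\infty$. Put $H(V)=L(\dg V)$ for $V\in\cY$. By Lemma~\ref{order}(a) this is non-decreasing for $\leq_{st}$, and hence finite for bounded $V$. Theorem~\ref{mpst} provides a probability measure $m$ on $[-\infty,\infty]$ such that, for bounded $V$,
\begin{align}\label{Hrep}
H(V)=\int H_\alpha(V)\,m(d\alpha).
\end{align}

\textit{Step 2: automatic continuity.} Let $V_j\in\cY$ be all non-negative or all non-positive, with $Ee^{-\alpha V_j}\to1$ for each $\alpha\in I$. We show that $H(V_j)\to0$.

Otherwise we may pass to a subsequence with $|H(V_j)|\geq\delta>0$ and $\sum_j|\log Ee^{-\alpha V_j}|<\infty$ for all rational $\alpha\in I$. The series then converges for all $\alpha\in I$, as its terms increase with $|\alpha|$ on each side of zero. Take the $V_j$ independent. The sum $T$ of any subseries satisfies $0<Ee^{-\alpha T}<\infty$ on $I$. It is finite almost surely, by the zero-one law, and so $T\in\cY$. For an infinite subseries, monotonicity and (\ref{add}) give $H(T)=\infty$ in the non-negative case and $H(T)=-\infty$ in the non-positive case.

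Enumerate the rationals of $(0,1)$ as $q_1,q_2,\dots$. Put $T_s=\sum_{q_j<s}V_j$ in the first case and $T_s=\sum_{q_j>s}V_j$ in the second. For $s<s'$ one of $T_s,T_{s'}$ is obtained from the other by adding an independent infinite subseries. In both cases noise invariance gives
\[
\dg{T_s}\prec\dg{T_s+1}\preceq\dg{T_{s'}}.
\]
All these profiles are carried by $\min(0,\sum_jV_j)$, contrary to Lemma~\ref{order}(b).

\textit{Step 3: $m$ is a mixing measure.} Let $V(t,p)$ equal $t$ with probability $p$, and $0$ otherwise. Suppose that $m(\beta,\infty]>0$ for all $\beta\in(0,b)$. For $t>0$ and $V=V(-t,e^{-\beta t})$, we have $H_\alpha(V)\leq0$ for all $\alpha$, and $H_\alpha(V)\leq-t(1-\beta/\alpha)$ for $\alpha>\beta$. So we can choose $\beta_j\uparrow b$ and $t_j\geq j$ such that the corresponding variables satisfy $H(V_j)\leq-1$. But
\[
|Ee^{-\alpha V_j}-1|\leq e^{-\beta_jt_j}+e^{(\alpha-\beta_j)t_j}\to0\qquad(\alpha\in I),
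\]
contrary to Step 2. Thus $m(b',\infty]=0$ for some $b'\in(0,b)$. If $a<0$, the same argument with $V(t,e^{\beta t})$ and $\beta\downarrow a$ shows that $m[-\infty,a')=0$ for some $a'>a$.

Let $a=0$ and $j\geq2$. As $t\to\infty$, $H_\alpha(V(t,1/j))$ increases to $\infty$ for $\alpha\leq0$, and to $-\alpha^{-1}\log(1-1/j)$ for $\alpha>0$. Unless $m[-\infty,0]=0$ and $\int\alpha^{-1}m(d\alpha)<\infty$, we can therefore choose $t_j$ with $H(V(t_j,1/j))\geq1$. This again contradicts Step 2.

\textit{Step 4: (\ref{Hrep}) holds on all of $\cY$.} Let $V\in\cY$, and choose $c>0$ with $\Pr(|V|\leq c)\geq1/2$. For $n\geq c$ put $V_n=\max(-n,\min(V,n))$. Let $A_n^+$ be independent of $V_n$, with $\Pr(A_n^+>s+c)=2\Pr(V>s)$ for $s\geq n$, and with its remaining mass at zero. For $s\geq n$,
\[
\Pr(V_n+A_n^+>s)\geq\Pr(V_n\geq-c)\Pr(A_n^+>s+c)\geq\Pr(V>s).
\]
For $s<n$ we already have $\Pr(V_n>s)\geq\Pr(V>s)$. Treating the lower tail symmetrically, we get $A_n^-\leq0$ such that
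\[
V_n+A_n^-\leq_{st}V\leq_{st}V_n+A_n^+.
\]
Now $Ee^{-\alpha A_n^+}-1=2E[e^{-\alpha(V+c)}-1;V>n]\to0$ on $I$, and similarly for $A_n^-$. By Step 2 and (\ref{add}), $H(V)$ is finite and $H(V_n)\to H(V)$. Also $H_\alpha(V_n)\to H_\alpha(V)$ on $I$, and this convergence is dominated. For $a<0$ this follows from monotonicity in $\alpha$ and the compact support of $m$. For $a=0$ it follows from the bounds $\frac12e^{-b'c}\leq Ee^{-\alpha V_n}\leq1+Ee^{-b'V}$ on $(0,b']$ and the integrability of $1/\alpha$. This proves (\ref{Hrep}) for $V$.

\textit{Step 5: the penalty.} For $\bx=(P,Q)$ put
\[
L_\alpha(\bx)=\log\hat Q(\alpha)-\left(1+\frac1\alpha\right)\log\hat P(\alpha),\qquad L_m(\bx)=\int L_\alpha(\bx)\,m(d\alpha),
\]
with $L_0(\bx)=\int y\,P(dy)$. The function $L_m$ is finite and additive, and by Step 4 it agrees with $L$ on diagonal profiles. Moreover $D_m(g,f)=L_m(\bx)-H(Z)$. Lemma~\ref{order}(a) gives $L(\bx)\geq H(Z)>-\infty$. Define $\Psi=L-L_m$. It vanishes on diagonal profiles, and by (\ref{add}) it is unchanged when a diagonal profile is added.

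If $(P,Q)$ and $(P',Q')$ have the same calibration curve, uniqueness of Laplace transforms gives $P*Q'=P'*Q$. This says that
\[
(P,Q)+\dg{Q'}=(P',Q')+\dg Q.
\]
Hence $\Psi$ depends only on the calibration curve. With $\Delta$ as in (\ref{Delta}) we have $\Delta(g,f)=L(\bx)-H(Z)$, where the last term depends only on $g$. The assertion about verdicts now follows from (\ref{equiv}).

\textit{Step 6: the penalty is non-negative.} Let $P_\alpha$ and $Q_\alpha$ be the probability measures on $\R$ proportional to $e^{-\alpha y}P(dy)$ and $e^{-\alpha y}Q(dy)$. Their likelihood ratio is $\Lambda=\rho\,\hat Q(\alpha)/\hat P(\alpha)$. Their R\'enyi divergence of order $1+\alpha$ is
\[
R_\alpha(\bx):=\frac1\alpha\log\int\Lambda^{1+\alpha}\,dQ_\alpha=L_\alpha(\bx)+\frac1\alpha\log J_\alpha,
\]
with $R_0(\bx)=\int\Lambda\log\Lambda\,dQ$. The variables $Z_t$ of Lemma~\ref{real}(c) carry $\bx$, and $H_\alpha(Z_t)$ increases to $L_\alpha(\bx)-R_\alpha(\bx)$ as $t\to\infty$. In particular $0\leq R_\alpha(\bx)\leq L_\alpha(\bx)-H_\alpha(Z_0)$, so $R_\alpha(\bx)$ is $m$-integrable. Letting $t\to\infty$ in $L(\bx)\geq H(Z_t)$ gives
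\[
\Psi(\bx)\geq-\int R_\alpha(\bx)\,m(d\alpha).
\]
Adding noise leaves the left side unchanged, and we show that it drives the right side to zero. Let $G_n$ be normal with mean $0$ and variance $n$, and put $\bx_n=\bx+\dg{G_n}$. Then
\begin{align}\label{lower}
\Psi(\bx)=\Psi(\bx_n)\geq-\int R_\alpha(\bx_n)\,m(d\alpha).
\end{align}

Fix $\alpha$. The tilted measures of $\bx_n$ are the convolutions of $P_\alpha$ and $Q_\alpha$ with the law of $G_n-\alpha n$. Hence $R_\alpha(\bx_n)=\alpha^{-1}\log E\Lambda_n^{1+\alpha}$, or $E\Lambda_n\log\Lambda_n$ if $\alpha=0$, where
\[
\Lambda_n=E[\Lambda(Y')\mid Y'+G_n]
\]
and $Y'\sim Q_\alpha$ is independent of $G_n$. The conditional Jensen inequality gives $R_\alpha(\bx_n)\leq R_\alpha(\bx)$. It also shows that the variables $\Lambda_n^{1+\alpha}$ for $\alpha>0$, and $\Lambda_n\log\Lambda_n$ for $\alpha=0$, are uniformly integrable. For $\alpha<0$ the same follows from $E\Lambda_n=1$. Finally, $E|\Lambda_n-1|$ is the $L^1$ distance between the two convolutions. It tends to zero by bounded convergence, since the $L^1$ distance between the densities of $y+G_n$ and $y'+G_n$ tends to zero for all $y,y'$. Thus $R_\alpha(\bx_n)\to0$, and dominated convergence in (\ref{lower}) yields $\Psi(\bx)\geq0$.

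\textit{Step 7: uniqueness and the converse.} If $(m',\Psi')$ also represents $D$, then $\dg t\preceq\bx$ if and only if $t\leq L_{m'}(\bx)+\Psi'(\bx)$. Hence $L_{m'}+\Psi'=L$. Restricting to bounded diagonal profiles, Theorem~\ref{mpst} gives $m'=m$, and then $\Psi'=\Psi$.

Conversely, $\arctan\Delta$ satisfies (i) because $\Delta\geq D_m$ and $\Psi(1)=0$, and it clearly satisfies (ii). Its verdicts compare the values of $L_m+\Psi$ at two profiles, so it is non-kernel by Proposition~\ref{nonkernel}. Both $D_m$ and $r_{g,f}$ are unchanged when the same $k$ is appended to $g$ and $f$, so it is noise-invariant.
\end{proof}

We call $D_m$ the \textit{logarithmic form} of $D$. To see that this agrees with the usual terminology, consider the DPD with parameter $\alpha>0$, and write $r=r_{g,f}(\alpha)$. It ranks models by
\[
\int f^{1+\alpha}-\left(1+\frac1\alpha\right)\int gf^\alpha=-\frac1\alpha\,\hat Q(\alpha)\big((1+\alpha)r-\alpha\big),
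\]
which equals $-e^{-\alpha t}/\alpha$ at $\dg t$. Solving for $t$ gives
\[
m=\delta_\alpha,\qquad\Psi=\frac1\alpha\log\frac{r^{1+\alpha}}{\big((1+\alpha)r-\alpha\big)_+}.
\]
So the logarithmic form of the DPD is the LDPD. This example also shows that infinite penalties must be allowed. They occur here for the models which the DPD rates no better than the zero function.

\subsection{Logarithmic Divergences}

Noise invariance concerns an extra variable whose model is correct. Call $D$ \textit{product-invariant} if $(g,f_1,f_2)$ and $(g\otimes h,f_1\otimes k,f_2\otimes k)$ have the same verdict for every admissible pair $(h,k)$. This says that contamination or misspecification in one experiment does not affect the fit in an independent one.

\begin{proposition}\label{product}
A non-kernel divergence $D$ is product-invariant if and only if there are a mixing measure $m$ and a constant $c\in[0,\infty)$ such that, for each $g$, $D(g,\cdot)$ is a strictly increasing function of
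\begin{align}\label{logform}
\Delta(g,f)=D_m(g,f)-c\log\int_{f>0}g.
\end{align}
It is additive if and only if it is a positive constant multiple of such a $\Delta$.
\end{proposition}

The last term of (\ref{logform}) vanishes for models with full support, and vanishes identically when $a<0$.

\begin{proof}
The function (\ref{logform}) is finite and additive, which gives both sufficiency statements. Let $D$ be product-invariant. Then Proposition~\ref{main} applies, and (\ref{add}) holds for all profiles. So $\Psi$ is additive, takes values in $[0,\infty]$, and vanishes on diagonal profiles.

Let $(P,Q)$ be a profile with $P(\R)=1$. We complete it to a diagonal profile. Let $K$ be Poisson with mean $1$, let $T$ be the sum of $K$ independent variables with law $Q$, and let $W$ be the law of $T$. Then $\hat W=e^{\hat Q-1}$, so $W\in\cY$. The density of $Q*W$ with respect to $W$ is $E[K\mid T]$. For the pair $(Q*W,W)$, Jensen's inequality gives
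\[
J_\alpha\leq E[K^{1+\alpha}e^{-\alpha T}]=E[K^{1+\alpha}\hat Q(\alpha)^K]<\infty\qquad(0<\alpha<b).
\]
By Lemma~\ref{real}(c) this pair is a profile. Next let $\Phi$ be the standard normal law, with density $\varphi$. The density of $P*\Phi$ is at least $\epsilon e^{-C|y|}\varphi(y)$ for some $\epsilon,C>0$. For the pair $(\Phi,P*\Phi)$ we thus have $\rho(y)\leq e^{C|y|}/\epsilon$ and $J_\alpha=\int e^{-\alpha y}\rho^\alpha\varphi<\infty$. This pair is also a profile. Now
\[
(P,Q)+(Q*W,W)+(\Phi,P*\Phi)=\dg{P*Q*W*\Phi}.
\]
The three penalties are non-negative and sum to zero. Hence $\Psi(P,Q)=0$.

If $a<0$, this covers every profile. If $a=0$, consider the profiles
\[
\be_\theta=\big(\theta\delta_0+(1-\theta)\delta_\infty,\ \delta_0\big),\qquad0<\theta\leq1,
\]
which are all carried by the constant $0$. By Lemma~\ref{real}(c), every profile $(P,Q)$ is the sum of $\be_\theta$, with $\theta=P(\R)=\int_{f>0}g$, and a profile of the kind just treated. Since $\be_\theta+\be_{\theta'}=\be_{\theta\theta'}$ and $\Psi\geq0$, we have $\Psi(\be_\theta)=-c\log\theta$ for some $c\in[0,\infty]$. If $c=\infty$, the profiles $\bx_s=\be_{\exp(-s)}$ satisfy $\bx_s\prec\bx_s+\dg1\preceq\bx_{s'}$ for $s<s'$, contrary to Lemma~\ref{order}(b). This proves (\ref{logform}).

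Finally, an additive $D$ is product-invariant. Take admissible pairs $(g,f)$ and $(h,k)$ and positive integers $i,j$. Compare the models $f^{\otimes i}\otimes h^{\otimes j}$ and $g^{\otimes i}\otimes k^{\otimes j}$ when the true density is $g^{\otimes i}\otimes h^{\otimes j}$. We find that $iD(g,f)\leq jD(h,k)$ if and only if $i\Delta(g,f)\leq j\Delta(h,k)$. Therefore $D$ is proportional to $\Delta$.
\end{proof}

By uniqueness, different mixing measures give different rankings, and the extra freedom has statistical content. Take $I=(0,\infty)$ and the $N(\mu,1)$ model. The estimating equation of $D_m$ at a distribution $G$ is
\[
\int(1+\alpha)\,\frac{\int(x-\mu)e^{-\alpha(x-\mu)^2/2}\,dG(x)}{\int e^{-\alpha(x-\mu)^2/2}\,dG(x)}\,m(d\alpha)=0.
\]
At $G=N(0,1)$ its left side equals $-\mu$, and the influence function is $\int(1+\alpha)^{3/2}xe^{-\alpha x^2/2}\,m(d\alpha)$. For a single LDPD, or a single DPD, the gross error sensitivity is therefore $(1+\alpha)^{3/2}/\sqrt{e\alpha}$. This exceeds $1.57$ for every $\alpha$. Now let $m$ have density proportional to $\alpha^{-1/2}(1+\alpha)^{-3/2}$ on $[\epsilon,1/\epsilon]$, with normalizing constant $C_\epsilon$. The sensitivity is at most $\sqrt{2\pi}/C_\epsilon$, and $C_\epsilon\to2$ as $\epsilon\to0$. The mixtures thus approach the value $\sqrt{\pi/2}\approx1.25$ of the median, which is the optimum for this model \cite{HRRS}.

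\subsection{Bregman Divergences}

Let $a=0$. We say that $D$ is a \textit{functional Bregman divergence} if
\[
D(g,f)=S(g,f)-S(g,g),\qquad S(g,f)=\int\sigma(y,Q)\,P(dy),
\]
for some function $\sigma$ for which the integral is always finite. Such a $D$ is non-kernel and defines an M-estimator. The usual Bregman divergence with generator $B$, $B(0)=0$, is the case $S(g,f)=\int[fB'(f)-B(f)]-\int gB'(f)$, provided these integrals are finite. The family appearing below is the Bregman--H\"older family of \cite{KF}, where it was obtained within the H\"older class under differentiability.

\begin{proposition}\label{bregman}
Let $a=0$, and let $D$ be a noise-invariant functional Bregman divergence. Then its logarithmic form is a single LDPD $D_\alpha$. Moreover, there are $C>0$ and $\kappa\geq1$ such that, with $\|\cdot\|$ the $L^{1+\alpha}$ norm,
\begin{align}\label{BH}
D(g,f)=C\left[\|g\|^\kappa+(\kappa-1)\|f\|^\kappa-\kappa\|f\|^{\kappa-1-\alpha}\int gf^\alpha\right]
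\end{align}
whenever $g=0$ a.e.\ on $\{f=0\}$.
\end{proposition}

\begin{proof}
Regard $S$ as a function of the profile. It represents $\preceq$, so $\xi(t):=S(\dg t)$ is strictly increasing, and by (\ref{equiv}) $S=\xi(L)$ wherever $L$ is finite. The function $g\mapsto S(g,g)=\xi(H(Z))$ is concave, because $S(g,f)$ is affine in $g$ and is minimized at $f=g$.

Put $\bar\alpha=\int\alpha\,m(d\alpha)$. Choose densities $g_1,g_2$ on $\R^2$ whose variables $Z$ are the constant $0$ and a normal variable with mean $\bar\alpha v/2$ and variance $v$. Their values of $H_\alpha$ are $0$ and $(\bar\alpha-\alpha)v/2$, so both have $H=0$. By concavity, $g=(g_1+g_2)/2$ has $H\geq0$. Since $\int g^{1+\alpha}\geq2^{-1-\alpha}\max_i\int g_i^{1+\alpha}$, we obtain
\[
0\leq-\frac v2\int(\alpha-\bar\alpha)_+\,m(d\alpha)+\log2\int\left(1+\frac1\alpha\right)m(d\alpha).
\]
Letting $v\to\infty$ shows that $m$ is a point mass, say at $\alpha$.

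We next find $\xi$. As $S$ is affine in $P$, we have $S(\be_\theta+\dg t)=\xi(t)+(1-\theta)\eta(t)$, where $\eta(t)>0$ by Lemma~\ref{order}(a). For $\theta<1$ close to $1$, $\xi(0)<S(\be_\theta)<\xi(1)$. Hence $\lambda(\theta):=L(\be_\theta)$ lies in $(0,1)$, and (\ref{add}) gives
\[
\xi(t+\lambda(\theta))-\xi(t)=(1-\theta)\eta(t)\qquad(t\in\R).
\]
Fixing $\theta$ shows that $\eta$ is measurable and locally bounded. Letting $\theta\to1$ then shows that $\xi$ has no jumps. Taking $t=0$, we see that the values $\lambda(\theta)$ fill an interval $(0,\lambda_0)$. Therefore
\[
\xi(t+\lambda)-\xi(t)=\frac{\eta(t)}{\eta(0)}\big(\xi(\lambda)-\xi(0)\big),\qquad t\in\R,\quad0\leq\lambda<\lambda_0.
\]
Integration over $t\in[0,1]$ shows that $\xi$ has a continuous positive derivative on $[0,\lambda_0)$, and the identity extends this to $\R$. Differentiation in $\lambda$ gives $\xi'(t+\lambda)\xi'(0)=\xi'(t)\xi'(\lambda)$, so $\xi'$ is an exponential function. Since $H(Z)=-(1+1/\alpha)\log\|g\|$, it follows that $-S(g,g)$ is, up to an additive constant, a positive multiple of $\|g\|^\kappa/\kappa$ for some real $\kappa$ (of $\log\|g\|$ if $\kappa=0$). Apply concavity along $\theta u+(1-\theta)k$, with $u$ uniform on $(0,1)$, and let $\|k\|\to0$. We find that $\theta^\kappa/\kappa$ (or $\log\theta$) is convex, so $\kappa\geq1$. Thus $S(g,g)=\text{constant}-C\|g\|^\kappa$.

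If $g$ is bounded by a multiple of $f$, then $g_\epsilon=f+\epsilon(g-f)$ is a density for small $\epsilon$ of either sign. The function $D(g_\epsilon,f)$ is differentiable and minimal at $\epsilon=0$, which gives
\[
S(g,f)-S(f,f)=-C\kappa\|f\|^{\kappa-1-\alpha}\int f^\alpha(g-f).
\]
Applying this to the normalized densities $\min(g,nf)$ and using dominated convergence, we extend it to every $g$ vanishing on $\{f=0\}$. This is (\ref{BH}).
\end{proof}

Appending noise multiplies (\ref{BH}) by $\|k\|^\kappa$, so every member of this family is noise-invariant. The choice $\kappa=1+\alpha$ gives a multiple of the DPD, and $\kappa=1$ gives the same rankings as the LDPD.

\section{Conclusions}\label{sec3}

Powers and logarithms need not be assumed in order to arrive at the LDPD. Once a rearrangement invariant divergence can compare models without smoothing and ignores independent noise, it has the form (\ref{Delta}), as far as its rankings are concerned. The only choices left are a distribution for the tuning parameter, a penalty on the calibration curve, and the order among models of infinite penalty, which we have not described. Separate treatment of independent experiments reduces the penalty to the support term in (\ref{logform}). On the domain of all overlapping pairs, the Bregman property reduces the distribution to a point. Our proofs use the freedom to rearrange densities under Lebesgue measure, and they do not address a fixed finite sample space.

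\begin{thebibliography}{99}

\bibitem{BHHJ} Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika} 85, 549--559.

\bibitem{BTV} Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable pseudodistances and applications in statistical estimation. \textit{J. Statist. Plann. Inference} 142, 2574--2585.

\bibitem{CCY} Cruz, R., Calmon, F.~P. and Yu, Q. (2026). A complete characterization of tensorizable $f$-divergences. arXiv:2608.28556.

\bibitem{FE} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \textit{J. Multivariate Anal.} 99, 2053--2081.

\bibitem{GSS} Gao, Z., Sun, Y. and Su, H. (2025). Statistical inference for generative model comparison. arXiv:2501.18897.

\bibitem{HRRS} Hampel, F.~R., Ronchetti, E.~M., Rousseeuw, P.~J. and Stahel, W.~A. (1986). \textit{Robust Statistics: The Approach Based on Influence Functions}. Wiley.

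\bibitem{JB} Jana, S. and Basu, A. (2019). A characterization of all single-integral, non-kernel divergence estimators. \textit{IEEE Trans. Inform. Theory} 65, 7976--7984.

\bibitem{JHHB} Jones, M.~C., Hjort, N.~L., Harris, I.~R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \textit{Biometrika} 88, 865--873.

\bibitem{KF} Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. \textit{Bernoulli} 20, 2278--2304.

\bibitem{K1} Kobayashi, M. (2025). A unified representation of density-power-based divergences reducible to M-estimation. arXiv:2501.16287.

\bibitem{K2} Kobayashi, M. (2025). Relationship between H\"older divergence and functional density power divergence: intersection and generalization. arXiv:2504.17008.

\bibitem{LC} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textit{Ann. Statist.} 1, 38--53.

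\bibitem{MPST1} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \textit{Econometrica} 89, 475--506.

\bibitem{MPST2} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. \textit{Econometrica} 92, 995--1031. arXiv:2102.00618.

\bibitem{RPKB1} Ray, S., Pal, S., Kar, S.~K. and Basu, A. (2021). Characterizing logarithmic Bregman functions. arXiv preprint, May 2021.

\bibitem{RPKB2} Ray, S., Pal, S., Kar, S.~K. and Basu, A. (2023). Characterizing the functional density power divergence class. \textit{IEEE Trans. Inform. Theory} 69, 1141--1146.

\bibitem{SJ} Shore, J.~E. and Johnson, R.~W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. \textit{IEEE Trans. Inform. Theory} 26, 26--37.

\bibitem{TLV} Tr\'esor, R., van de Laar, T. and de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.

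\end{thebibliography}

\end{document}
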